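\documentclass[11pt,reqno]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\kk}{\mathbb{K}}
\newcommand{\cg}{\mathcal{G}}
\DeclareMathOperator{\CIM}{CIM}
\DeclareMathOperator{\pa}{pa}

\begin{document}

\title[Characteristic Imset Ideals of Diamond-Free Graphs]{Quadratic Gr\"obner Bases for Characteristic Imset Ideals of Diamond-Free Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The characteristic imset ideal of a graph $G$ is a toric ideal with one variable for each Markov equivalence class of directed acyclic graphs with skeleton $G$. Hollering, Johnson, Portakal and Solus gave a square-free quadratic Gr\"obner basis when $G$ is a tree and left the cycle open. We determine all diamond-free graphs for which such a basis exists. They are the block graphs that satisfy an explicit condition on each block, and they are also the only diamond-free graphs whose toric ring is Koszul. For an arbitrary graph, we show that Koszulness forces chordality. Our bases come from a form of quasi-independence gluing whose hypothesis is inherited by the glued ideal. For the cycle of length $n\geq4$ we construct a Gr\"obner basis of degree three with square-free initial ideal, show that degree two is impossible, and prove that the ideal is generated by quadrics exactly when $n\geq5$.
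\end{abstract}

\keywords{characteristic imset, quasi-independence gluing, Gr\"obner basis, Koszul algebra, block graph}
\subjclass[2020]{13P10, 13F65, 62H22, 62R01}
\maketitle

\section{Introduction}
\label{sec:intro}

A directed acyclic graph (DAG) $\cg$ defines a statistical model, in which a density is the product of the conditional densities of the variables given their parents in $\cg$. DAGs with the same model are called \emph{Markov equivalent}, and causal discovery asks for the equivalence class that best explains a sample. Studen\'y, Hemmecke and Lindner \cite{SHL} encoded each class by a $0/1$-vector $c_\cg$, its \emph{characteristic imset}, which turns this search into a linear program.

The imsets of the DAGs with a given underlying undirected graph, or \emph{skeleton}, $G$ are the vertices of a polytope $\CIM_G$. Its edges are known for trees and cycles \cite{LRS}, and its defining inequalities are known for trees \cite{HJS}. See \cite{CHP} for recent work on related polytopes. The toric ideal $I_G$ of $\CIM_G$ was introduced by Hollering, Johnson, Portakal and Solus \cite{HJPS}. They extended the toric fiber product \cite{Sul} to an operation called \emph{quasi-independence gluing}, and their main application is that $I_G$ has a square-free quadratic Gr\"obner basis when $G$ is a tree \cite[Corollary 4.7]{HJPS}. They also showed that their iteration does not extend to cycles, for which they left the construction of a Gr\"obner basis open.

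In this paper we replace the theorem on trees by a classification. A graph is \emph{diamond-free} if it has no induced subgraph isomorphic to $K_4$ minus an edge. This class contains all triangle-free graphs and all \emph{block graphs}, that is, graphs in which every block is a clique. If $B$ is a block and $v\in B$, the \emph{branch} of $B$ at $v$ is the component containing $v$ after the edges of $B$ are deleted.

\begin{definition}
\label{def:admissible}
A branch at $v$ is a \emph{tail} if it is the union of a path $v=v_0,\dots,v_k$, with $k\geq0$, and a clique that meets the path exactly in $v_k$. A block graph is \emph{admissible} if each of its blocks is of one of the following types:
\begin{enumerate}
\item[(a)] it contains at most one cut vertex;
\item[(b)] it contains exactly two cut vertices and has at most four vertices;
\item[(c)] it is a triangle with three cut vertices, and at least one of its branches is a tail.
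\end{enumerate}
\end{definition}

Every forest is admissible. We write $A_G=\kk[z]/I_G$ for the toric ring, where $\kk$ is any field.

\begin{theorem}
\label{thm:main}
For a diamond-free graph $G$ the following are equivalent:
\begin{enumerate}
\item $I_G$ has a Gr\"obner basis of square-free quadratic binomials;
\item $A_G$ is Koszul;
\item $G$ is chordal and $I_G$ is generated by quadrics;
\item $G$ is an admissible block graph.
\end{enumerate}
Moreover, for an arbitrary graph $G$, if $A_G$ is Koszul then $G$ is chordal.
\end{theorem}

In particular, forests are the only triangle-free graphs whose ideal has a quadratic Gr\"obner basis. For cycles we determine the best possible degrees.

\begin{theorem}
\label{thm:cycle}
Let $C_n$ be the cycle of length $n\geq4$.
\begin{enumerate}
\item The ring $A_{C_n}$ is not Koszul, so $I_{C_n}$ has no quadratic Gr\"obner basis.
\item For an explicit term order, the initial ideal of $I_{C_n}$ is generated by square-free monomials of degree at most three.
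\item The ideal $I_{C_n}$ is generated by quadrics if and only if $n\geq5$.
\end{enumerate}
\end{theorem}

Our main tool is Theorem~\ref{thm:gluing}. It lifts Gr\"obner bases in the manner of \cite{Sul} and \cite[Theorem 3.7]{HJPS}. The new feature is that the lifted basis again satisfies the hypothesis needed for the next gluing. This matters already for trees, because the strong homogeneity asserted in \cite[Lemma 4.6]{HJPS} can fail (Example~\ref{ex:tree}). Our proof does not use that lemma, and it confirms the theorem on trees. Statement numbers for \cite{HJPS} refer to the arXiv version throughout.

Two earlier results are close to Theorem~\ref{thm:cycle}. The variables of $I_{C_n}$ correspond to the \emph{nonempty} stable sets of $C_n$. When the empty set is included, Engstr\"om and Nor\'en \cite[Theorem 8.1]{EN} found a quadratic Gr\"obner basis. When only the stable sets of size one and two are kept and $n\geq5$, Hibi, Nishiyama, Ohsugi and Shikama \cite[Theorem 2.8]{HNOS} showed that the ideal is generated by quadrics but has no quadratic Gr\"obner basis. For $n=5$ their ring is $A_{C_5}$, and it is the non-Koszul ring of \cite[Example 2.1]{OH}. We take from \cite{HNOS} the idea of using Fr\"oberg's theorem as the obstruction.

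Section~\ref{sec:prelim} collects background and rewrites $I_G$, for diamond-free $G$, as a multiway quasi-independence ideal. Section~\ref{sec:gluing} contains the gluing theorem, and Section~\ref{sec:block} treats block graphs. In Section~\ref{sec:cycle} we study cycles, finish both proofs, and give a term order of the kind sought in \cite[Problem 5.5]{HJPS}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Toric Ideals and Koszul Algebras}
All toric ideals below are homogeneous. A \emph{fiber} is the set of all monomials with a given image under the defining monomial map. For a term order $\prec$, the standard monomials are the least elements of the fibers \cite{Stu}. A \emph{move} $m\to m'$ is a pair of monomials in one fiber, and it \emph{applies} to every multiple of $m$. A set of moves with $m'\prec m$ gives a Gr\"obner basis $\{m-m'\}$ if and only if each fiber contains just one monomial to which none of them applies. The ideal is generated by quadrics if and only if quadratic moves connect every fiber.

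A standard graded algebra is \emph{Koszul} if its residue field has a linear free resolution. A quadratic Gr\"obner basis implies Koszulness, which in turn implies generation by quadrics. We use two further results.

\begin{lemma}[{\cite[Proposition 1.4]{OHH}}]
\label{lem:retract}
Let $A'\subseteq A$ be standard graded algebras with a graded retraction $A\to A'$. If $A$ is Koszul, then $A'$ is Koszul and has a linear free resolution as an $A$-module.
\end{lemma}

\begin{theorem}[Fr\"oberg \cite{Fro}]
\label{thm:froberg}
Let $H$ be a graph on $[n]$ that is not complete. The ideal of $\kk[t_1,\dots,t_n]$ generated by the products $t_it_j$ over distinct nonadjacent vertices $i,j$ has a linear resolution if and only if $H$ is chordal.
\end{theorem}

\subsection{Characteristic Imset Ideals}
Let $\cg$ be a DAG on a set $V$, and let $\pa(v)$ be the set of parents of $v$. For $S\subseteq V$ with $|S|\geq2$, we have $c_\cg(S)=1$ if $S\setminus\{v\}\subseteq\pa(v)$ for some $v\in S$, and $c_\cg(S)=0$ otherwise. The ring $\kk[z]$ has one variable $z_c$ for each imset $c$ of an acyclic orientation of $G$, and $I_G$ is the kernel of $z_c\mapsto t_0t^c$. The factor $t_0$ does not affect the kernel once $G$ has an edge.

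\begin{lemma}
\label{lem:induced}
Let $H$ be an induced subgraph of $G$. If $A_G$ is Koszul, then so is $A_H$. If $I_G$ is generated by quadrics, then so is $I_H$.
\end{lemma}

\begin{proof}
Let $U$ be the vertex set of $H$. Extend each acyclic orientation of $H$ to $G$ by placing the remaining vertices after $U$ in a fixed order. For $S\not\subseteq U$, the imset of the extension takes a value $\epsilon_S$ that does not depend on the orientation of $H$: it equals $1$ exactly when the last vertex of $S$ is adjacent to all the others. Since $\CIM_G$ is a $0/1$-polytope, the equations $c(S)=\epsilon_S$ define a face. The coordinates $c_\cg(S)$ with $S\subseteq U$ form the imset of the DAG induced on $U$, so this face is a copy of $\CIM_H$. Hence every fiber of $I_H$ is a fiber of $I_G$, and setting the variables outside the face to zero gives a retraction $A_G\to A_H$. Both claims follow, the first by Lemma~\ref{lem:retract}.
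\end{proof}

\subsection{Multiway Quasi-Independence Ideals}
A \emph{table} is a subset $X$ of a product $\Sigma_1\times\dots\times\Sigma_r$ of finite sets, and its elements are \emph{cells}. Its ideal $I_X$ is the kernel of $z_x\mapsto\prod_it_{i,x_i}$. We write monomials as products of cells. Two monomials lie in the same fiber when, in each coordinate, their factors have the same multiset of entries. Deleting a coordinate that is a function of one other coordinate therefore does not change the ideal. A two-way table is also viewed as a bipartite graph on its rows and columns.

For a vertex $v$ of $G$, let $\Sigma_v$ consist of a symbol $*$ and the subsets of the neighborhood $N(v)$ that are not cliques. In an acyclic orientation, the \emph{state} $\sigma_v\in\Sigma_v$ is $*$ if $\pa(v)$ is a clique, possibly empty, and is $\pa(v)$ otherwise. Let $X_G\subseteq\prod_v\Sigma_v$ be the table of all state vectors.

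\begin{lemma}
\label{lem:table}
If $G$ is diamond-free, then $I_G=I_{X_G}$ after renaming variables.
\end{lemma}

\begin{proof}
We have $c_\cg(S)=1$ if $S$ is a clique, and $c_\cg(S)=0$ if no vertex of $S$ is adjacent to all the others. The remaining sets are those of the form $P\cup\{v\}$ with $P\in\Sigma_v\setminus\{*\}$. Here $v$ is the only vertex adjacent to all the others, since two such vertices and a nonadjacent pair would induce a diamond. Thus
\[
c_\cg(P\cup\{v\})=\sum_{P\subseteq P'\subseteq N(v)}\mathbf 1[\sigma_v=P'].
\]
This system is unitriangular, and the indicators of the states of $v$ sum to one. So the imset and the vector of state indicators are affine functions of each other.
\end{proof}

\section{Monotone Quasi-Independence Gluings}
\label{sec:gluing}

In this section we give a condition on quadratic Gr\"obner bases that survives gluing. Each cell receives a label in a poset, and a cell with a larger label can be glued to more partners.

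\begin{definition}
Let $X$ be a table and $\lambda\colon X\to L$ a map to a finite poset. A move $x_1x_2\to x_1'x_2'$ is \emph{monotone} if $\lambda(x_1)\leq\lambda(x_1')$ and $\lambda(x_2)\leq\lambda(x_2')$, possibly after interchanging $x_1'$ and $x_2'$. The labeled table $(X,\lambda)$ is \emph{monotone} if, for some term order, $I_X$ has a Gr\"obner basis of monotone quadratic moves.
\end{definition}

A table with $I_X=0$ is monotone for every labeling. Composing $\lambda$ with an order-preserving map preserves monotonicity.

\begin{theorem}
\label{thm:gluing}
Let $(X,\lambda)$ and $(Y,\mu)$ be monotone, with labels in $L$ and $M$. Let $W\subseteq L\times M$ be upward closed, and let $\nu$ be an order-preserving map from $W$ to a finite poset. If the two-way table $(W,\nu)$ is monotone, then so is the table
\[
Z=\{(x,y)\in X\times Y:(\lambda(x),\mu(y))\in W\}
\]
with the labeling $(x,y)\mapsto\nu(\lambda(x),\mu(y))$.
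\end{theorem}

The coordinates of $Z$ are those of $X$ together with those of $Y$. Thus $I_Z$ is the quasi-independence gluing $I_X\times_ZI_Y$ of \cite{HJPS}.

\begin{proof}
Fix monotone Gr\"obner bases and their term orders for $X$, $Y$ and $W$. Number the cells of $X$ by distinct integers $i(x)$. Number those of $Y$ by distinct integers $j(y)$ so that cells with the same label are consecutive. A monomial $m$ on $Z$ projects to monomials $m_X$, $m_Y$ and $m_W$. We compare monomials first by $m_X$, then by $m_Y$, then by $m_W$, then by the weight $-\sum i(x)j(y)$ summed over the factors, and finally by any term order. This defines a term order. Consider the following moves with left side $(x_1,y_1)(x_2,y_2)$.
\begin{enumerate}
\item Pass to $(x_1',y_1)(x_2',y_2)$, where $x_1x_2\to x_1'x_2'$ is in the basis for $X$ and is written so that $\lambda(x_r)\leq\lambda(x_r')$ for $r=1,2$.
\item Do the same with the roles of $X$ and $Y$ exchanged.
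\item Pass to $(x_1,y_2)(x_2,y_1)$, if this projects to a move in the basis for $W$.
\item Pass to $(x_1,y_2)(x_2,y_1)$, if $i(x_1)<i(x_2)$ and $j(y_1)>j(y_2)$, and if moreover $\lambda(x_1)=\lambda(x_2)$ or $\mu(y_1)=\mu(y_2)$.
\end{enumerate}
Moves (1) and (2) stay in $Z$ because $W$ is upward closed, and they are monotone because $\nu$ preserves order. Moves (3) are monotone by the assumption on $W$, and moves (4) do not change $m_W$. A move of type $(r)$ lowers the $r$th quantity in our comparison and fixes the earlier ones.

Suppose that no move applies to $m$. Then $m_X$ and $m_Y$ are standard, so they are determined by the fiber of $m$. They in turn determine the fiber of $m_W$. Every quadratic move on a two-way table exchanges the columns of two cells, so by (3) the monomial $m_W$ is standard, and it too is determined.

By (4), the factors with a given value of $\lambda(x)$ can be listed so that $i(x)$ and $j(y)$ both weakly increase. The sequence of cells $x$ in this list is read off from $m_X$, and the sequence of labels $\mu(y)$ from $m_W$. This determines the multiset of pairs $(x,\mu(y))$ in $m$. Now list in the same way the factors with a given value of $\mu(y)$. Their cells $x$ have just been determined, and their cells $y$ are read off from $m_Y$. Hence $m$ is determined by its fiber, and the moves form a Gr\"obner basis.
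\end{proof}

To check the hypothesis on $W$ we use elimination of bisimplicial edges \cite{GG}. Without labels, the next lemma is a form of the greedy rule for transportation problems \cite{Hof}. Quadratic Gr\"obner bases for chordal bipartite graphs were first obtained in \cite{OHb}.

A cell $(l,k)$ of a two-way table is \emph{bisimplicial} if $(l',k')$ is a cell whenever $(l,k')$ and $(l',k)$ are. \emph{Its moves} are
\[
(l,k')(l',k)\to(l,k)(l',k'),\qquad l'\neq l,\quad k'\neq k.
\]
A cell that is alone in its row or column is bisimplicial and has no moves.

\begin{lemma}
\label{lem:elimination}
Let $(W,\nu)$ be a labeled two-way table, let $w_1,\dots,w_r$ be distinct cells, and put $W_i=W\setminus\{w_1,\dots,w_{i-1}\}$. Suppose that each $w_i$ is bisimplicial in $W_i$, that its moves in $W_i$ are monotone, and that $W_{r+1}$ is a forest. Then $(W,\nu)$ is monotone.
\end{lemma}

\begin{proof}
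Among monomials of equal degree, declare the one with the larger exponent of $w_1$ to be smaller. Break ties in the same way with $w_2,\dots,w_r$, and then by any term order. All the given moves decrease in this order. Suppose that none applies to $m$, and that the exponents of $w_1,\dots,w_{i-1}$ in $m$ are determined by its fiber. After removing those factors, we have a monomial on $W_i$ with known row and column sums. In either the row or the column of $w_i$ it has no factor other than $w_i$. So the exponent of $w_i$ is the smaller of the two sums. Finally, a monomial on a forest is determined by its row and column sums.
\end{proof}

\section{Characteristic Imset Ideals of Block Graphs}
\label{sec:block}

In this section we decide which block graphs have a quadratic Gr\"obner basis. An acyclic orientation of a block graph is an arbitrary choice of a linear ordering of each block. A set of neighbors of a vertex is a clique exactly when it lies in one block. We abbreviate sets such as $\{u,v\}$ to $uv$ when they occur as entries of a table.

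\subsection{Admissible Graphs}
Let $G$ be a connected admissible block graph that is not a clique. We root $G$ at a cut vertex $\rho$. The \emph{top} of a block is its vertex nearest to $\rho$, which is always a cut vertex.

We choose $\rho$ so that every block of type (c) has a tail at a vertex other than its top. If there is no such block, any cut vertex will do. Otherwise, take one such block $\Delta$, with a tail at $w$, and let $\rho\in\Delta\setminus\{w\}$. For any other block of type (c), the branch at its top contains $\Delta$. That branch is not a tail, since a tail contains no triangle with three cut vertices.

For $v\neq\rho$, let $B(v)$ be the unique block containing $v$ whose top is not $v$, and let $G_v$ be the branch of $B(v)$ at $v$. Put $B(\rho)=\{\rho\}$ and $G_\rho=G$. An orientation of an induced subgraph \emph{realizes} the state $*$ at $w$ if $\pa(w)$ is a clique. It realizes a state $P\neq*$ at $w$ if $\pa(w)$ is the part of $P$ in that subgraph. Let $X_v\subseteq\prod_{w\in G_v}\Sigma_w$ be the table of state vectors realized by acyclic orientations of $G_v$. Then $X_\rho=X_G$.

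A \emph{request} of a vertex $v$ in a block $B$ is either $*$ or a subset of $B\setminus\{v\}$. Every ordering of $B$ \emph{grants} $*$, and it grants a subset if that subset is the set of predecessors of $v$. We order requests by the single relation $\emptyset<*$, and label $X_v$ by
\[
\lambda_v(\sigma)=
\begin{cases}
\sigma_v\cap B(v)&\text{if }\sigma_v\neq*,\\
*&\text{if $\sigma_v=*$ and $v$ is a source in some orientation of $G_v$ realizing $\sigma$},\\
\emptyset&\text{otherwise.}
\end{cases}
\]
In the third case $v$ must have a parent in $G_v$, so it can have none in $B(v)$. We obtain the following property of $\sigma\in X_v$.
\begin{itemize}
\item[$(\dagger)$] An ordering of $B(v)$ extends to an acyclic orientation of $B(v)\cup G_v$ realizing $\sigma$ if and only if it grants $\lambda_v(\sigma)$.
\end{itemize}

For a block $B$ with top $u$, let $P_B$ be the set of requests of $u$ other than $\emptyset$. We regard it as a one-way table, labeled by the identity map to an antichain. Let
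\[
Y_B\subseteq P_B\times\prod_{v\in B\setminus\{u\}}X_v
\]
consist of the cells $(p,(x_v))$ for which some ordering of $B$ grants $p$ and all the $\lambda_v(x_v)$. Call the cell \emph{free} if some such ordering begins with $u$. This forces $p=*$. The label of the cell is $p$ if $p\neq*$. If $p=*$, the label is $1$ for a free cell and $0$ otherwise. The only relation among these labels is $0<1$.

\begin{lemma}
\label{lem:vertex}
If $Y_B$ is monotone for every block $B$ with top $u$, then $X_u$ is monotone.
\end{lemma}

\begin{proof}
Let $L=\Sigma_u\cup\{\circ\}$ with the single relation $\circ<*$. Start from the one-way table $\Sigma_u$, labeled by its inclusion in $L$, and glue on the tables $Y_B$ one at a time. For $Y_B$, let $W$ have the following cells, where $s$ ranges over $\Sigma_u\setminus\{*\}$:
\[
(s,s\cap B)\text{ if }s\cap B\neq\emptyset,\qquad
(s,1)\text{ if }s\cap B=\emptyset,\qquad
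(\circ,1),\quad(*,1),\quad(*,0).
\]
Put $\nu(*,0)=\circ$, and $\nu(l,k)=l$ on all other cells. Then $W$ is upward closed and $\nu\colon W\to L$ preserves order. Only one row has more than one cell, so $W$ is a forest, and Theorem~\ref{thm:gluing} applies.

Consider a cell $(s,(y_B))$ of the final table. If $s\neq*$, the gluing rule says that each $B$ has an ordering which grants the requests of its other vertices and in which $u$ has predecessors $s\cap B$. If $s=*$, it says that each $B$ has an ordering granting those requests, and that $u$ can come first in all but at most one of these blocks. The label is $\circ$ exactly when there is such an exception. The coordinate $p$ of each $y_B$ is a function of $s$, and by $(\dagger)$ deleting these coordinates leaves $X_u$. Finally, $\lambda_u$ is obtained from the labeling by the order-preserving map $s\mapsto s\cap B(u)$, $*\mapsto*$, $\circ\mapsto\emptyset$.
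\end{proof}

\begin{lemma}
\label{lem:tail}
If $w\neq\rho$ and $G_w$ is a tail, then $\lambda_w$ never takes the value $\emptyset$.
\end{lemma}

\begin{proof}
The neighbors of $w$ in $G_w$ form a clique, so any state $\sigma_w\neq*$ meets $B(w)$. Suppose that $\sigma_w=*$. If $G_w$ is a clique, we can put $w$ first. Otherwise $w$ has a single neighbor $w'$ in $G_w$, and $G_{w'}$ is a shorter tail. By induction the request of $w'$ is $*$ or $\{w\}$, and $w\to w'$ grants both.
\end{proof}

\begin{lemma}
\label{lem:block}
Let $B$ be a block with top $u$. If $X_v$ is monotone for all $v\in B\setminus\{u\}$, then $Y_B$ is monotone.
\end{lemma}

\begin{proof}
Every move on $Y_B$ preserves the multiset of entries $p$. It therefore suffices to prove monotonicity for the simpler labeling that is $1$ on free cells and $0$ on all other cells. If $v$ is not a cut vertex, then $X_v$ is a single cell with request $*$, and we can ignore it.

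\emph{Type (a).} Here $Y_B$ is the one-way table $P_B$, whose ideal is zero.

\emph{Type (b).} Write $B=\{u,v\}\cup R$, where $v$ is the second cut vertex and $|R|\leq2$. Then $Y_B$ is the gluing of $P_B$ and $X_v$ along the table $W$ of pairs $(p,k)$ of requests that can be granted together. The row $*$ and the column $*$ are full. The other cells, which we call inner, form two families with no row or column in common:
\[
(P,\,P'\cup\{u\})\ \text{ for }\emptyset\neq P\subseteq P'\subseteq R,
\qquad
(P'\cup\{v\},\,P)\ \text{ for }P\subseteq P'\subseteq R.
\]
We have $\nu(p,k)=1$ exactly when $p=*$ and either $k=*$ or $u\in k$. So $W$ is upward closed and $\nu$ preserves order.

The first family is a forest. So is the second, unless $R=\{a,b\}$. In that case its cells $(av,a)$ and $(bv,b)$ are bisimplicial, and deleting them leaves a forest. A forest can be emptied by deleting pendant edges. Hence the inner cells can be deleted one at a time, each being bisimplicial among the inner cells that remain. Each is then also bisimplicial in what remains of $W$, because the row $*$ and the column $*$ are full. At the end only this row and column are left, and they form a tree.

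Consider a move $(p,k')(p',k)\to(p,k)(p',k')$ of an inner cell $(p,k)$. If the left side has a factor labeled $1$, then $p'=*$ and $u\in k$. In that case $v\notin p$, so $k'=*$ or $u\in k'$, and $(p',k')$ is labeled $1$. The move is monotone, and Lemma~\ref{lem:elimination} and Theorem~\ref{thm:gluing} apply.

\emph{Type (c).} Write $B=\{u,v,w\}$, where $G_w$ is a tail. By Lemma~\ref{lem:tail} the labels of $X_w$ lie in the antichain $\{*,u,v,uv\}$. We write orderings of $B$ as words of length three. Let $\Omega$ be the set of all six, and let $D=\{uvw,vuw\}$ and $E=\{vwu,wvu\}$.

We first glue $P_B$ and $X_w$. A pair of requests is labeled by the set of orderings that grant both, and these sets are ordered by inclusion. With the requests of $u$ as rows, those of $w$ as columns, and dots for missing cells, the table is
\[
\begin{array}{c|cccc}
 & * & u & v & uv\\ \hline
{*} & \Omega & \{uwv\} & \{vwu\} & D\\
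v & \{vuw\} & \cdot & \cdot & \{vuw\}\\
w & \{wuv\} & \cdot & \cdot & \cdot\\
vw & E & \cdot & \{vwu\} & \cdot
\end{array}
\]
The cells $(v,uv)$ and $(vw,v)$ are bisimplicial. Each has a single move, which retains one of the two labels and replaces the other by $\Omega$. Deleting these cells leaves a tree. Both input posets are antichains, so the first gluing is monotone by Lemma~\ref{lem:elimination} and Theorem~\ref{thm:gluing}.

We obtain $Y_B$ by gluing $X_v$ to the result. A pair $(k,O)$ is a cell of the gluing table if some ordering in $O$ grants the request $k$ of $v$. Its label is $1$ if some such ordering begins with $u$. This table is upward closed and its labeling preserves order. Explicitly, it is
\[
\begin{array}{c|ccccccc}
 & \Omega & D & E & \{uwv\} & \{wuv\} & \{vuw\} & \{vwu\}\\ \hline
{*} & 1&1&0&1&0&0&0\\
\emptyset & 0&0&0&\cdot&\cdot&0&0\\
u & 1&1&\cdot&\cdot&\cdot&\cdot&\cdot\\
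w & 0&\cdot&0&\cdot&\cdot&\cdot&\cdot\\
uw & 1&\cdot&\cdot&1&0&\cdot&\cdot
\end{array}
\]
First delete $(w,E)$. It is bisimplicial because column $\Omega$ is full, and the left sides of its moves carry only the label $0$. Each of the last five columns now has one cell outside row $*$, with the same label as its cell in row $*$. Delete these five cells. They are bisimplicial because row $*$ is full, and their moves are monotone because row $*$ holds the largest label of every column. Then delete $(u,D)$ and $(\emptyset,D)$. The only other cells left in their rows lie in the full column $\Omega$. Columns $D$ and $\Omega$ agree where both are defined, so these moves preserve the multiset of labels. What remains is a tree, and Lemma~\ref{lem:elimination} and Theorem~\ref{thm:gluing} apply once more.
\end{proof}

\begin{theorem}
\label{thm:admissible}
If $G$ is an admissible block graph, then $I_G$ has a Gr\"obner basis of square-free quadratic binomials.
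\end{theorem}

\begin{proof}
The table of a clique is a single cell. For any other connected $G$, Lemmas~\ref{lem:vertex} and~\ref{lem:block} show, by induction towards the root, that $X_\rho=X_G$ is monotone. The table of a disjoint union is the product of the tables of its components, and Theorem~\ref{thm:gluing} applies with constant labels. By Lemma~\ref{lem:table}, $I_G$ has a Gr\"obner basis of quadratic binomials. Both terms of each are square-free, since the square of a cell is alone in its fiber.
\end{proof}

The next example shows why we must allow moves to raise labels, even for trees.

\begin{example}
\label{ex:tree}
Let $T$ be the tree with edges $pa,qa,au,uv,vw,vw'$. Split it along $uv$ as in \cite{HJPS}, so that $T_u$ has edges $pa,qa,au,uv$. With cells written as $(\sigma_a,\sigma_u)$, the ideal $I_{T_u}$ is generated by
\[
(pq,*)(*,av)-(*,*)(pq,av).
\]
The state $\sigma_v=ww'$ forces $v\to u$. Both factors of the second monomial can be glued to it. The factor $(pq,*)$ cannot, because it forces $a\to u\to v$. The two monomials thus have different sets of lifts, so the generator is not strongly $Q$-homogeneous, contrary to \cite[Lemma 4.6]{HJPS}.
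\end{example}

\subsection{Cubic Obstructions}
We now show that none of the conditions in Definition~\ref{def:admissible} can be relaxed.

\begin{proposition}
\label{prop:obstruction}
If a block graph $G$ is not admissible, then $I_G$ is not generated by quadrics.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:induced} we may pass to an induced subgraph $H$. In each case we find six distinct cells $x_{ik}\in X_H$, for distinct $i,k\in\{1,2,3\}$, such that
\begin{equation}
\label{eq:fiber}
\{x_{12}x_{23}x_{31},\ x_{13}x_{21}x_{32}\}
\end{equation}
is a whole fiber. Its monomials are coprime, so quadratic moves do not connect it. We write $j$ for the third index, and take neighborhoods in $H$.

\emph{Case 1: a block has at least five vertices and at least two cut vertices.} Take for $H$ a clique $\{u,v,1,2,3\}$ with leaves $u'$ and $v'$ attached to $u$ and $v$. Let $x_{ik}$ come from the ordering $i,u,j,v,k$ together with $u'\to u$ and $v'\to v$. Its states are
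\[
\sigma_u=\{u',i\},\qquad\sigma_v=\{v',u,1,2,3\}\setminus\{k\},
\]
and $*$ elsewhere. A monomial in the fiber matches the three states of $u$ with the three states of $v$. The match $i=k$ would create the cycle $i\to u\to v\to i$, so the fiber is \eqref{eq:fiber}.

\emph{Case 2: a block has four vertices and at least three cut vertices.} Take for $H$ a clique $\{0,1,2,3\}$ with leaves $1',2',3'$ attached to $1,2,3$. Let $x_{ik}$ come from the ordering $0,i,j,k$ together with $i'\to i$, $j\to j'$ and $k'\to k$. Then $\sigma_i=\{0,i'\}$, $\sigma_k=N(k)$, and all other states are $*$. The first of these states makes $i$ second in the clique, and the other makes $k$ last. A cell has at most one state of each kind, and a monomial in the fiber has three of each kind. So each of its factors is some $x_{ik}$, and the fiber is \eqref{eq:fiber}.

\emph{Case 3: a block is a triangle $\{1,2,3\}$ and none of its branches is a tail.} A \emph{fork} at $i$ is an induced subgraph of the branch at $i$ made of a path $i=w_0,\dots,w_\ell$, with $\ell\geq0$, and two further nonadjacent vertices $p,q$ joined to $w_\ell$. The only additional edge allowed is $qw_{\ell-1}$.

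Each branch contains a fork. Walk into it from $i$ for as long as the current vertex lies in exactly one new block and that block is an edge. Since the branch is not a tail, the walk ends in one of two ways. If the final vertex lies in at least two new blocks, call it $w_\ell$ and take $p$ and $q$ from two of them. Otherwise it lies in a single new block $C$, which has at least three vertices and a further cut vertex. Take that cut vertex as $w_\ell$, a third vertex of $C$ as $q$, and a neighbor of $w_\ell$ outside $C$ as $p$.

Let $H$ be the triangle together with one fork at each vertex. The \emph{inward} orientation of a fork has $p,q\to w_\ell\to\dots\to w_0$, and $q\to w_{\ell-1}$ if that edge is present. The \emph{outward} orientation is its reverse. Let $x_{ik}$ come from the ordering $i,j,k$, with the forks at $i$ and $k$ inward and the fork at $j$ outward. The states other than $*$ are $\sigma_{w_\ell}=pq$ in the fork at $i$, the state $\sigma_k=N(k)$, and $\sigma_{w_\ell}=pq$ in the fork at $k$ if that fork has $\ell\geq1$. The states on a fork depend only on the position of its base in the triangle, so the monomials in \eqref{eq:fiber} lie in one fiber.

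Take any monomial in this fiber and any $i$. Exactly one factor has $\sigma_i=N(i)$. In the fork at $i$, the state $\sigma_{w_\ell}=pq$ occurs in one factor if $\ell=0$ and in two factors if $\ell\geq1$. Hence some factor has $\sigma_{w_\ell}=pq$ and $*$ on the rest of this fork. In such a factor $i$ is first in the triangle. This is clear for $\ell=0$. For $\ell\geq1$ the states force $w_\ell\to\dots\to w_0$, and then force both triangle edges away from $i$.

A factor has only one first vertex, so there is exactly one such factor for each $i$. For $\ell\geq1$, the other factor with $\sigma_{w_\ell}=pq$ must then be the one with $\sigma_i=N(i)$. A factor also has only one last vertex. It follows that every factor is some $x_{ik}$, and the fiber is \eqref{eq:fiber}.
\end{proof}

\section{Cycles, Chordality, and Future Directions}
\label{sec:cycle}

In this section we prove Theorem~\ref{thm:cycle} and deduce Theorem~\ref{thm:main}. Number the vertices of $C_n$ by $1,\dots,n$ in cyclic order, where $n\geq4$. The state of a vertex records whether it is a sink. The sinks of an acyclic orientation form a nonempty stable set. Every nonempty stable set arises, as one sees by placing a source in each gap. By Lemma~\ref{lem:table}, and as in \cite[Section 5]{HJPS},
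\[
A_{C_n}\cong\kk\Big[t_0\prod_{i\in S}t_i\ :\ S\neq\emptyset\text{ is stable in }C_n\Big].
\]

\subsection{Failure of the Koszul Property}
We extract one strand of a bigraded resolution, a technique used for standard bigraded algebras by Blum \cite{Blum}.

\begin{proof}[Proof of Theorem~\ref{thm:cycle}(1)]
Put $A=A_{C_n}$, and give $t_0^dt^\alpha$ the \emph{excess} $|\alpha|-d$. Since the empty set is absent, this is a nonnegative grading $A=\bigoplus_{e\geq0}A^{(e)}$. The part $A^{(0)}=\kk[t_0t_1,\dots,t_0t_n]$ is a polynomial ring. It is a retract of $A$, and the kernel of the retraction is $\mathfrak a=\bigoplus_{e\geq1}A^{(e)}$.

Suppose that $A$ is Koszul, and let $F_\bullet$ be the minimal bigraded free resolution of $\mathfrak a$ over $A$. By Lemma~\ref{lem:retract}, $F_i$ is generated in degree $i+1$. All its generators have excess at least one. So the excess-one part of $F_i$ is the free $A^{(0)}$-module on the generators of excess one. These parts form a linear free resolution of $A^{(1)}$ over $A^{(0)}$.

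A monomial of excess one is a product of one stable pair and some singletons. Setting $t_0=1$ therefore identifies $A^{(1)}$, up to a shift in degree, with the ideal generated by the $t_it_j$ for distinct nonadjacent $i,j$. Since $C_n$ is not chordal, this contradicts Theorem~\ref{thm:froberg}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A graph that is not chordal has an induced cycle of length at least four. Its ring is not Koszul, by Lemma~\ref{lem:induced} and Theorem~\ref{thm:cycle}(1). This proves the last assertion and gives (1)$\Rightarrow$(2)$\Rightarrow$(3). The diamond-free chordal graphs are the block graphs \cite{BM}, so (3)$\Rightarrow$(4) is Proposition~\ref{prop:obstruction}. Finally, (4)$\Rightarrow$(1) is Theorem~\ref{thm:admissible}.
\end{proof}

The classification also singles out forests among all graphs.

\begin{corollary}
Let $G$ be any graph, and form $G^+$ by attaching two leaves to every vertex. Then $I_{G^+}$ has a quadratic Gr\"obner basis if and only if $G$ is a forest.
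\end{corollary}

\begin{proof}
If $G$ is a forest, then so is $G^+$. Otherwise $G$ has an induced cycle. If it is a triangle, then together with its six leaves it induces a block graph that is not admissible. If it is longer, then $G^+$ is not chordal. Apply Theorem~\ref{thm:main} and Lemma~\ref{lem:induced}.
\end{proof}

\subsection{A Cubic Gr\"obner Basis}
Call a nonempty stable set \emph{marked} if it contains $1$, and \emph{unmarked} otherwise. For a monomial $m$ and $2\leq i\leq n$, let $a_i$ and $b_i$ count the marked and the unmarked factors containing $i$. Then $a_2=a_n=0$. The fiber of $m$ determines $a+b$ and the number of factors of each kind. Put
\[
\omega(m)=\sum_{S}\sum_{J}|S\cap J|^2,
\]
where $S$ runs over the factors of $m$ and $J$ over the intervals of $[n]$. Let $\prec$ compare monomials first by degree, then by $(a_2,\dots,a_n)$ lexicographically, then by $\omega$, and finally by any term order. This is the order in Theorem~\ref{thm:cycle}(2).

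\begin{proof}[Proof of Theorem~\ref{thm:cycle}(2)]
Let $m$ be nonstandard. We lower it within its fiber by replacing at most three distinct factors.

We begin with the sorting operation of \cite[Chapter 14]{Stu}. Call two factors $S,S'$ of the same kind \emph{unbalanced} if $|S\cap J|$ and $|S'\cap J|$ differ by at least two for some interval $J$. List their multiset union in increasing order and deal its elements alternately into two new sets. The new sets differ in size by at most one on every interval. So they are nonempty, stable, and of the same kind as before. This move fixes $a$ and lowers $\omega$.

A monomial with no unbalanced pair is determined by its fiber and by $a$. Indeed, put $h_S(i)=|S\cap[1,i]|$. For two factors of the same kind, $h_S-h_{S'}$ vanishes at $0$, and any two of its values differ by at most one. So the functions $h_S$ of each kind form a chain whose members differ pointwise by at most one. Such a chain is determined by its length and its sum.

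We may now assume that $m$ has no unbalanced pair. Let $m^*$ be the standard monomial in its fiber, with vectors $a^*$ and $b^*$. It has no unbalanced pair either, so $\delta=a^*-a=b-b^*$ is nonzero. Its first nonzero entry $\delta_s$ is negative, and $3\leq s\leq n-1$. Since $a_s>0$, some marked factor $R$ contains $s$. Next, $b_{s-1}+b_s<b^*_{s-1}+b^*_s$, and the right side is at most the number of unmarked factors. So some unmarked factor $T$ avoids both $s-1$ and $s$.

Let $t\geq s$ be the largest index such that, for all $i\in J=[s,t]$,
\[
i\in R\text{ and }\delta_i<0\ \text{ if $i-s$ is even},\qquad
i\in T\text{ and }\delta_i>0\ \text{ if $i-s$ is odd}.
\]
Then $t\leq n-1$, the sets $R$ and $T$ are complementary on $J$, and neither contains $s-1$.

\emph{Case 1: $t+1\notin R\cup T$.} Replace $R$ and $T$ by their symmetric differences with $J$. Both results are stable, because $J\subseteq[3,n-1]$. The first is marked, and the second contains $s$. This \emph{swap} lowers $a_s$ and fixes the earlier entries of $a$.

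\emph{Case 2: $t+1\in R$.} Then $t\notin R$, so $\delta_t>0$, and $\delta_{t+1}\geq0$ by the maximality of $t$. Thus $a_t+a_{t+1}<a_t^*+a_{t+1}^*$, and some marked factor $R'\neq R$ avoids $t$ and $t+1$. Replace $R,R'$ by
\[
R_1=R_{\leq t}\cup R'_{>t},\qquad R_2=R'_{\leq t}\cup R_{>t}.
\]
These are marked stable sets, as neither contains $t$ or $n$, and $a$ is unchanged. Now swap $R_1$ and $T$ as in Case~1.

\emph{Case 3: $t+1\in T$.} Then $t\notin T$, so $\delta_t<0$, and $\delta_{t+1}\leq0$. Thus $b_t+b_{t+1}<b_t^*+b_{t+1}^*$, and some unmarked factor $T'\neq T$ avoids $t$ and $t+1$. Replace $T,T'$ by the stable sets
\[
T_1=T_{\leq t}\cup T'_{>t},\qquad T_2=T'_{\leq t}\cup T_{>t},
\]
and swap $R$ and $T_1$ as in Case~1. The set $T_2$ contains $t+1$. The set $T_1$ may be empty, but it receives $s$ in the swap. So the combined operation replaces three nonempty stable sets by three nonempty stable sets, and it lowers $a$.

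In every case a square-free divisor of $m$ of degree at most three is nonstandard. The sorting moves and the moves of Cases~1--3 therefore form a Gr\"obner basis with square-free leading terms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cycle}(3)]
For $n=4$, the coprime monomials $z_1z_3z_{24}$ and $z_2z_4z_{13}$ form a fiber, so quadrics do not generate the ideal.

Let $n\geq5$. It suffices to join each nonstandard monomial to a smaller one by a sequence of quadratic moves. The previous proof does this, except in Case~3 when $T_1=\emptyset$. In that situation $t=s$, since otherwise $s+1\in T_1$. Also $s+1\in T\subseteq[s+1,n]$ and $T'\subseteq[2,s-1]$.

If $s-1\notin T'$, transfer $s$ from $R$ to $T'$, which lowers $a$. So assume that $s-1\in T'$. If $|T'|\geq2$, transfer $s-1$ from $T'$ to $T$, and then $s$ from $R$ to what is left of $T'$. If $|T|\geq2$, transfer $s+1$ from $T$ to $T'$, and then $s$ from $R$ to what is left of $T$.

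Finally, suppose that $T'=\{s-1\}$ and $T=\{s+1\}$. As $n\geq5$, some $j\in\{s-1,s+1\}$ is not adjacent to $1$. Transfer $1$ from $R$ to $\{j\}$, and then transfer $j$ to the other singleton. The three factors become $R\setminus\{1\}$, $\{1\}$ and $\{s-1,s+1\}$, and again $a$ has decreased.
\end{proof}

\subsection{Weakly Homogeneous Bases for the Path}
The route to the cycle proposed in \cite{HJPS} goes through the path $P_n$. The variables of $I_{P_n}$ are the stable subsets $S$ of $\{2,\dots,n-1\}$, including the empty set. Under the gluing rule $Q_n$ of \cite[Section 5]{HJPS}, the set $S$ is compatible with the index $\emptyset$ if $S\neq\emptyset$, with $\{1\}$ if $2\notin S$, and with $\{n\}$ if $n-1\notin S$. A monomial \emph{lifts} by a multiset of indices if its factors can be matched with them compatibly.

Problem 5.5 of \cite{HJPS} asks for a term order whose Gr\"obner basis is weakly $Q_n$-homogeneous. We take this in the sense needed for lifting: whenever the leading monomial of a basis element lifts by a multiset, so does its other monomial. The matching is allowed to depend on the multiset.

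\begin{proposition}
Let $n\geq4$. Let $e(m)$ count the empty factors of $m$, and let $f(m)$ count the factors containing both $2$ and $n-1$. For every term order refining the weight $e+f$, the reduced Gr\"obner basis of $I_{P_n}$ is weakly $Q_n$-homogeneous in the sense above.
\end{proposition}

\begin{proof}
Let $m$ have degree $d$, and let $d_i$ of its factors contain $i$. By Hall's theorem, $m$ lifts by a multiset of $d$ indices with multiplicities $k_\emptyset,k_1,k_n$ if and only if
\[
k_1\leq d-d_2,\qquad k_n\leq d-d_{n-1},\qquad k_\emptyset\leq d-e(m),\qquad k_1+k_n\leq d-f(m).
\]
The numbers $d$ and $d_i$ are constant on a fiber. So it suffices to show that the standard monomial minimizes both $e$ and $f$ on its fiber.

Start with a minimizer of $f$. While it has an empty factor and a factor of size at least two, transfer an element from the latter to the former. This never increases $f$, and it ends with $e=\max(0,d-\sum_id_i)$, the least possible value. Hence the two minima are attained together, and every minimizer of $e+f$ attains both.
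\end{proof}

By Theorem~\ref{thm:main}, the only graphs for which the existence of a quadratic Gr\"obner basis is not settled here are the chordal graphs with an induced diamond. Lemma~\ref{lem:table} does not apply to them.

\begin{question}
Which chordal graphs $G$ containing an induced diamond have a quadratic Gr\"obner basis for $I_G$? Is generation by quadrics sufficient, as it is for block graphs?
\end{question}

\end{document}
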